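\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of the Regret Bound for Time-Varying\\
Gaussian Process Bandits with Unknown Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm PE-GP-UCB of Ziomek, Adachi and Osborne optimises a time-varying
function drawn from an unknown member of a finite set of Gaussian process
priors. Its existing analysis follows each candidate along the rounds in which
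it was selected, and needs a noise bound and an auxiliary posterior for each of
these random subsequences. We give a short, self-contained proof that needs
neither. We generate the noise by reading one list from both ends, so that every
noise sum in the argument is a partial sum of that list. The only concentration
inequality is the tail bound for a single Gaussian variable, and the wrong priors
are handled deterministically. The proof covers finite and continuous domains
with the original parameters. It also gives slightly more: in the
information-gain term, the number of priors can be replaced by the number of
distinct kernels.
\end{abstract}

\section{INTRODUCTION}

The regret guarantees for GP-UCB \citep{srinivas} and its time-varying version
\citep{bogunovic} in the Bayesian setting require the learner to know the
Gaussian process (GP) that generated the objective. \citet{ziomek} require only
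that this prior belong to a known finite set $\cU$. Their algorithm, PE-GP-UCB,
follows whichever candidate offers the highest upper confidence bound, and drops
a candidate once its accumulated prediction error is too large. Their main
result, Theorem 4.1, bounds the regret of this rule.

Here we give a simpler proof of that theorem. We keep its plan: the true prior
survives, so the algorithm is optimistic, and the rounds in which a prior is
dropped are paid for separately. What we remove is the statistical analysis of
each candidate on its own rounds. This rests on two observations.

First, the elimination test already controls the \emph{observed} rewards. If we
measure regret against those, only two kinds of noise sum remain: the sums over
the rounds of the true prior, and the sum over all rounds. Write the noise in a
list in advance, and let the true prior read from the left end and all other
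priors from the right end. Both kinds of sum are then partial sums of the list,
whatever the algorithm does.

Second, every candidate is fitted to the same queries. The variance of the
selected candidate is at most the sum of the variances of all candidates, and
each of these can be summed over the whole run by one determinant identity.

\textbf{Related Work on prior elimination}
The proof of \citet{ziomek} is the closest to ours and the simplest earlier one
we know. \citet{sandberg} adapt its steps to Thompson sampling.
\citet{margraf} adapt them to a risk-averse objective. Both retain the noise
bound for every candidate.

\textbf{Related Work on optimistic model selection}
Optimism over models, combined with a test of collected against promised reward,
appears in \citet{maillard} for reinforcement learning. They define regret
through collected rewards, so that wrong models need no concentration bound, and
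we borrow this accounting. \citet{hong} use a similar test for latent bandits,
with a martingale bound for each latent state.

\textbf{Related Work on the tools used}
Drawing the noise in advance is the reward-stack model
\citep[Section 4.6]{lattimore}, and Appendix A of \citet{ziomek} likewise
compares the noise of each prior with an i.i.d.\ sequence. Our variation is to
use a single stack with two ends. The union bound for confidence intervals, the
discretisation and the determinant identity come from \citet{srinivas}. We prove
the forms that we use.

\section{PROBLEM STATEMENT}

Fix a horizon $T$, a compact set $\cX\subset\mathbb{R}^d$ and $\delta\in(0,1)$.
Each $p$ in the finite set $\cU$ is a GP on $\cX\times[T]$ with bounded mean
$\mu^p$ and kernel $k^p\le1$. The objective $f$ is drawn from an unknown
$p^*\in\cU$. In round $t$ the learner is offered a set $\cX_t\subseteq\cX$,
picks $x_t\in\cX_t$ and sees $y_t=f(x_t,t)+\epsilon_t$. The $\epsilon_t$ are
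i.i.d.\ $\mathcal N(0,R^2)$ and independent of $f$, with $R>0$. If $x_t^*$
maximises $f(\cdot,t)$ over $\cX_t$, the regret is
\[
R_T=\sum_{t=1}^T\bigl(f(x_t^*,t)-f(x_t,t)\bigr).
\]
An adversary may choose $\cX_t$ as any function of the data
$\cD_{t-1}=(x_i,y_i)_{i<t}$ and of independent randomness, on which we
condition. It has no other access to $f$; the posterior confidence bounds in
\citet{ziomek} rest on the same convention. As usual, maxima are taken to be
attained and all choices to be measurable.

\textbf{Gaussian Process Model}
Let $K_t^p=[k^p((x_i,i),(x_j,j))]_{i,j\le t}$ and $A_t^p=K_t^p+R^2I$. With
$h=(k^p((x,t),(x_i,i)))_{i<t}$, the prediction of $f(x,t)$ under $p$ has mean
and variance
\begin{align*}
\mu^p_{t-1}(x)&=\mu^p(x,t)+h^\top(A^p_{t-1})^{-1}\bigl(y_i-\mu^p(x_i,i)\bigr)_{i<t},\\
\sigma^p_{t-1}(x)^2&=k^p((x,t),(x,t))-h^\top(A^p_{t-1})^{-1}h\ \in[0,1].
\end{align*}
Each query is a function of earlier observations, so the likelihood of the data
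is that of a fixed design. Hence, given $\cD_{t-1}$, the value $f(x,t)$ is
Gaussian with mean $\mu^{p^*}_{t-1}(x)$ and standard deviation
$\sigma^{p^*}_{t-1}(x)$. The maximum information gain (MIG) is
\[
\gamma_T^p=\max_{x_1,\dots,x_T}\tfrac12\log\det(I+R^{-2}K_T^p),
\qquad \gamma_T=\max_{p\in\cU}\gamma_T^p .
\]

\section{PRELIMINARIES}

If $Y\sim\mathcal N(m,\sigma^2)$ with $\sigma\ge0$, then for $s\ge0$
\begin{equation}\label{eq:tail}
P(|Y-m|>s\sigma)\le e^{-s^2/2}.
\end{equation}
To see this, integrate $\phi(s+u)\le e^{-s^2/2}\phi(u)$ over $u\ge0$, where
$\phi$ is the standard normal density.

The theorem has two cases. In case (A), $\cX$ is finite. In case (B), $\cX$ is
infinite and we make the smoothness assumption of \citet{ziomek}, which we need
only for one time step at a time.

\begin{assumption}\label{as:smooth}
The set $\cX\subseteq[0,r]^d$ is convex. Each $p\in\cU$ has constants
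$a^p,b^p>0$ such that $f\sim p$ satisfies
$P(\sup_x|\partial_jf(x,t)|>L)\le a^pe^{-L^2/b^p}$ for all $L>0$, $j\in[d]$ and
$t\in[T]$.
\end{assumption}

In case (B), set
\[
\ell^p=\log\frac{3da^p}{2\delta},\qquad \tau_t^p=dt^2rb^p\sqrt{\ell^p}.
\]
The number $\tau_t^p$ counts grid points per axis, so $\tau_t^p\ge1$ is
understood, as it is implicitly in the original statement. We may also take
$a^{p^*}\ge1$: letting $L\to0$ shows that otherwise $f$ is constant in $x$ and
there is no regret.

To treat the two cases together, we partition $\cX$ in round $t$ into $N_t$
\emph{cells}. In case (A) the cells are single points. In case (B) we cut
$[0,r]^d$ into $\lfloor\tau_t^{p^*}\rfloor^d$ equal cubes and take their
nonempty intersections with $\cX$. Let $\omega_t$ be the supremum of
$|f(x,t)-f(x',t)|$ over pairs $x,x'$ in a common cell. Put $\Omega=0$ in case
(A) and $\Omega=12/\sqrt{b^{p^*}}$ in case (B).

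\begin{lemma}\label{lem:cells}
With probability at least $1-\delta/4$, we have $\sum_{t\le T}\omega_t\le\Omega$.
\end{lemma}

\begin{proof}
In case (A), $\omega_t=0$. In case (B), drop the superscript $p^*$ and let
$L_t=2\sqrt{b\ell t}$. We have $da=\frac23\delta e^{\ell}$ and
$e^{-\ell}\le\frac23$. So $\sup_x|\partial_jf(x,t)|\le L_t$ for all $j$ and $t$,
except with probability at most
\[
\sum_{t\ge1}da\,e^{-4\ell t}\le\delta\sum_{t\ge1}(2/3)^{4t}<\delta/4 .
\]
By convexity, these bounds give
$\omega_t\le drL_t/\lfloor\tau_t\rfloor\le 2drL_t/\tau_t=4b^{-1/2}t^{-3/2}$.
Finally, $\sum_t t^{-3/2}\le3$.
\end{proof}

\section{GP-UCB WITH PRIOR ELIMINATION}

Algorithm~\ref{alg} is PE-GP-UCB.\footnote{We read the original pseudocode as
its analysis does. The maximum is over the available set $\cX_t$, and the
standard deviation in the test for round $i$ is the one computed before $y_i$ is
seen.} Here $w_t$ is the confidence width of the selected prior, $\eta_t$ is its
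prediction error, and $S_t^p=\{i\le t:p_i=p\}$.

\begin{algorithm}[ht]
\caption{PE-GP-UCB \citep{ziomek}}\label{alg}
\begin{algorithmic}[1]
\STATE Declare every $p\in\cU$ active
\FOR{$t=1,\dots,T$, as long as some prior is active}
\STATE Choose $(x_t,p_t)$ to maximise
$\mu^p_{t-1}(x)+\beta_t^p\sigma^p_{t-1}(x)$ over $x\in\cX_t$ and active $p$
\STATE Observe $y_t$, and set $w_t=\beta_t^{p_t}\sigma_{t-1}^{p_t}(x_t)$ and
$\eta_t=y_t-\mu_{t-1}^{p_t}(x_t)$
\STATE Reject $p_t$, making it inactive, if
$\bigl|\sum_{i\in S_t^{p_t}}\eta_i\bigr|>\sqrt{\xi_t|S_t^{p_t}|}+\sum_{i\in S_t^{p_t}}w_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\cC$ be the set of rounds in which a prior is rejected, and let $t^\star$
be its last element ($t^\star=1$ if $\cC$ is empty). Let $\kappa\le|\cU|$ be the
number of distinct kernels in $\cU$, and write
\[
\beta_T=\max_{p\in\cU}\beta_T^p,\qquad
B_t=\beta_t^{p^*}+\max_{i\le t}\sup_{x\in\cX}|\mu^{p^*}(x,i)|+1,\qquad
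c=\frac{2}{\log(1+R^{-2})}.
\]

\begin{theorem}\label{thm}
Run Algorithm~\ref{alg} with $\xi_t=2R^2\log(|\cU|\pi^2t^2/\delta)$ and
\[
\beta_t^p=\sqrt{2\log\frac{2|\cX|\pi^2t^2}{\delta}}\ \ \text{in case (A)},
\qquad
\beta_t^p=\sqrt{2\log\frac{3\pi^2t^2}{2\delta}+2d\log\tau_t^p}\ \ \text{in case (B)}.
\]
With probability at least $1-\delta$, all $T$ rounds are played and
\[
R_T\le2|\cU|B_{t^\star}+3\sqrt{|\cU|\xi_TT}+2\beta_T\sqrt{c\kappa T\gamma_T}+2\Omega .
\]
In particular,
$R_T=\mathcal O\bigl(|\cU|B_{t^\star}+\sqrt{|\cU|\xi_TT}+\beta_T\sqrt{|\cU|T\gamma_T}\bigr)$.
\end{theorem}

The last statement is Theorem 4.1 of \citet{ziomek}, with the same parameters.
As there, the $\mathcal O$ absorbs a factor depending on $R$ and, in case (B),
an additive discretisation constant.\footnote{Our constant $2\Omega$ is at most
$24$ if $b^{p^*}\ge1$. If the tail in Assumption~\ref{as:smooth} is written as
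$ae^{-(L/b)^2}$, as in \citet{srinivas}, then taking $L_t=2b\sqrt{\ell t}$ in
Lemma~\ref{lem:cells} gives $24$ for every $b$.}

\section{PROOF OF THE REGRET BOUND}

We first construct the noise. Draw $v_1,\dots,v_T$ i.i.d.\ $\mathcal N(0,R^2)$,
independently of $f$, and let $V_n=v_1+\dots+v_n$. In round $t$, once $p_t$ has
been chosen,
\begin{center}
\emph{let $\epsilon_t$ be the leftmost unread entry if $p_t=p^*$, and the
rightmost unread entry otherwise.}
\end{center}
The position to be read is determined by $f$ and the entries already read. By
induction, conditionally on these, the unread entries remain i.i.d.\
$\mathcal N(0,R^2)$. So $f$ and the run have the required joint law, and it
suffices to prove the theorem for this construction. Only $p^*$ reads from the
left, and a run of $T$ rounds reads every entry once. Thus
\begin{equation}\label{eq:list}
\sum_{i\in S_t^{p^*}}\epsilon_i=V_{|S_t^{p^*}|},
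\qquad\text{and in a complete run}\qquad
\sum_{t=1}^T\epsilon_t=V_T .
\end{equation}

Let $G_t$ consist of one fixed point from each cell. Let $Z_t$ consist of one
point of $\cX_t$ from each cell that meets $\cX_t$, chosen as a function of
$\cD_{t-1}$, with $x_t$ representing its own cell. In case (A) these sets are
just $\cX$ and $\cX_t$.

\begin{lemma}\label{lem:event}
With probability at least $1-2\delta/3$, the following hold for every round $t$
that is played:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $|v_t|\le\sqrt{\xi_t}$;
\item $|V_t|\le\sqrt{\xi_t t}$;
\item $|f(z,t)-\mu^{p^*}(z,t)|\le\beta_t^{p^*}$ for all $z\in G_t$;
\item $|f(z,t)-\mu^{p^*}_{t-1}(z)|\le\beta_t^{p^*}\sigma^{p^*}_{t-1}(z)$ for all
$z\in Z_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:tail}, conditionally on $\cD_{t-1}$ for (d). For a given $t$,
each of (a) and (b) fails with probability at most $e^{-\xi_t/(2R^2)}$, and each
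of (c) and (d) with probability at most $N_te^{-(\beta_t^{p^*})^2/2}$. By the
choice of parameters, both numbers are at most $\delta/(\pi^2t^2)$. The total is
at most $4\sum_t\delta/(\pi^2t^2)\le2\delta/3$.
\end{proof}

The events of Lemmas~\ref{lem:cells} and~\ref{lem:event} hold together with
probability at least $1-\delta$. We assume them from now on, and the rest of the
proof is deterministic.

\textbf{Survival of $p^*$}
Suppose that $p_t=p^*$, and put $S=S_t^{p^*}$. For $i\in S$, (d) at $z=x_i$ says
that $|\eta_i-\epsilon_i|\le w_i$. By \eqref{eq:list}, (b) and $|S|\le t$,
\[
\Bigl|\sum_{i\in S}\eta_i\Bigr|\le|V_{|S|}|+\sum_{i\in S}w_i
\le\sqrt{\xi_t|S|}+\sum_{i\in S}w_i .
\]
So $p^*$ is never rejected, and all $T$ rounds are played.

\textbf{Bound on a single round}
Let $g_t=f(x_t^*,t)-y_t$ be the regret against the observed reward. Take the
point $z\in Z_t$ in the cell of $x_t^*$. The pair $(z,p^*)$ was available in
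line 3, so (d) gives $f(z,t)\le\mu^{p_t}_{t-1}(x_t)+w_t$. Hence
\begin{equation}\label{eq:pass}
g_t\le w_t-\eta_t+\omega_t .
\end{equation}
Also, $|f(\cdot,t)|\le B_t+\omega_t$ by (c), and $|\epsilon_t|\le\sqrt{\xi_T}$
by (a). Since $B_t$ is nondecreasing,
\begin{equation}\label{eq:fail}
g_t\le2B_{t^\star}+\sqrt{\xi_T}+2\omega_t\qquad\text{for }t\in\cC .
\end{equation}

\textbf{Bound on cumulative regret}
The sets $Q^p=S_T^p\setminus\cC$ partition the rounds outside $\cC$. A rejected
prior is never selected again, so a nonempty $Q^p$ equals $S_s^p$ for
$s=\max Q^p$, and $p$ passed the test in round $s$. Adding these tests over $p$
and using Cauchy--Schwarz,
\[
-\sum_{t\notin\cC}\eta_t\le\sum_{p\in\cU}\sqrt{\xi_T|Q^p|}+\sum_{t\notin\cC}w_t
\le\sqrt{|\cU|\xi_TT}+\sum_{t=1}^Tw_t .
\]
By \eqref{eq:list}, $R_T=V_T+\sum_tg_t$. We apply (b) to $V_T$, \eqref{eq:fail}
on $\cC$, and \eqref{eq:pass} elsewhere. As
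$|\cC|\le\min(|\cU|,T)\le\sqrt{|\cU|T}$, this gives
\begin{align}
R_T&\le\sqrt{\xi_TT}+|\cC|\bigl(2B_{t^\star}+\sqrt{\xi_T}\bigr)
+\sqrt{|\cU|\xi_TT}+2\sum_{t=1}^Tw_t+2\Omega\notag\\
&\le2|\cU|B_{t^\star}+3\sqrt{|\cU|\xi_TT}+2\sum_{t=1}^Tw_t+2\Omega.
\label{eq:sum}
\end{align}

\textbf{Bound on the widths in terms of MIG}
The numbers $s_t^p=\sigma_{t-1}^p(x_t)^2\in[0,1]$ are defined for all $p$ and
$t$, whether or not $p$ is selected or active. Taking a Schur complement gives
$\det A_t^p=(R^2+s_t^p)\det A_{t-1}^p$. By concavity,
$s\le\frac c2\log(1+R^{-2}s)$ on $[0,1]$. Therefore
\[
\sum_{t=1}^Ts_t^p\le\frac c2\sum_{t=1}^T\log(1+R^{-2}s_t^p)
=\frac c2\log\det(I+R^{-2}K_T^p)\le c\gamma_T .
\]
Now $s_t^p$ depends on $p$ only through its kernel, so $s_t^{p_t}$ is at most
the sum of $s_t^p$ over one prior for each of the $\kappa$ kernels. By
Cauchy--Schwarz,
\[
\sum_{t=1}^Tw_t\le\beta_T\Bigl(T\sum_{t=1}^Ts_t^{p_t}\Bigr)^{1/2}
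\le\beta_T\sqrt{c\kappa T\gamma_T}.
\]
Substituting in \eqref{eq:sum} proves the theorem in both cases. \qed

\section{DISCUSSION}

The proof is simpler than that of \citet{ziomek} in three places.

\begin{itemize}
\item Their Lemma 5.1 uses a stopping argument to bound the noise on $|\cU|$
data-dependent subsequences at all times. We never bound the noise sum of a wrong
prior. The events (a) and (b) concern $2T$ Gaussian variables that are defined
without reference to the algorithm.

\item Their Lemma 5.3 refits each prior to its own queries and compares this
posterior with the one the algorithm uses, through the monotonicity of variance
in the data. We need neither the second posterior nor the comparison. We only
bound a nonnegative term by a sum that contains it.

\item They import two confidence theorems (3.1 and 3.3), and prove a bound on
$|f|$ (Lemma 5.2) in two cases. Here (c), (d) and Lemma~\ref{lem:cells} do this
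work. Taking $Z_t$ inside $\cX_t$ also settles a point that a fixed grid leaves
open, since the grid point nearest to $x_t^*$ need not be available in round $t$.
\end{itemize}

The first two changes also sharpen the result. Lemma~\ref{lem:event} takes no
union bound over priors, so the same proof applies to a threshold that does not
depend on $|\cU|$. The bound on the widths counts kernels rather than priors.

\begin{corollary}
Theorem~\ref{thm} also holds with $\xi_t=2R^2\log(\pi^2t^2/\delta)$. With either
threshold, if the candidates differ only in their means, then with probability
at least $1-\delta$
\[
R_T=\mathcal O\Bigl(|\cU|B_{t^\star}+\sqrt{|\cU|\xi_TT}
+\beta_T\sqrt{T\gamma_T^{p^*}}\Bigr).
\]
\end{corollary}

The last term has the form of the GP-UCB bound for a known prior. For such
candidates, which include those in the toy experiment of \citet{ziomek}, the
number of priors therefore enters only through terms that do not involve the
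MIG.

\section{CONCLUSIONS}

The regret bound of PE-GP-UCB follows from a Gaussian tail bound, the
elimination test and a determinant identity, once the noise is read from the two
ends of one list. Like the original bound, ours depends on the largest MIG among
the candidates rather than on that of the true prior, and the argument here does
not remove that dependence.

\end{document}
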